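# Pair-Wise Effective Resistances Over Distributed Graphs: Nearly Tight Communication Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the edges of a connected weighted graph are divided, without duplication, among $s$ sites. Zhu, Liu and Bi approximate the effective resistances between terminals to constant accuracy with $\tilde O(sb)$ bits, where $b$ counts the terminal and boundary vertices. They also show that shortest distances become cheaper when only prescribed pairs matter. We determine how much cheaper resistances become. Up to polylogarithmic factors, the randomized message passing cost of $(1\pm\epsilon)$-approximating the resistances of a worst-case set of $p$ pairs is
$$sb+\min\Big\{sbk,\ \big(s^2b^2k/\epsilon^2\big)^{1/3}\Big\}+\min\Big\{sp,\ \sqrt s\,b/\epsilon\Big\},\qquad k=\min\{p,b\}.$$
The lower bound allows any number of rounds and loses no logarithmic factor. In particular, with two sites and $n$ vertices, the resistances from one source cost $\tilde\Theta(\min\{n^2,n/\epsilon^{2/3}\})$ bits. This improves on the $\tilde O(n/\epsilon)$ bits given by spectral sketches.

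## 1. Introduction

Effective resistance measures how well two vertices are connected, and it is widely used in clustering and in learning over graphs. Applications often need it only for selected pairs, such as the candidate links in a social network, or a seed vertex paired with every other vertex.

In the *message passing* model, each of $s$ sites holds some of the edges of an $n$-vertex graph and has a private channel to a coordinator. The cost is the total number of bits sent. A vertex with edges at two different sites is a *boundary* vertex, and $B$ denotes the set of these vertices.

Zhu et al. (2021) give two groups of results in this model. For terminals $T$, their algorithm LocalSC builds an approximate Schur complement, which preserves all resistances within $T$. It uses $\tilde O(s|T\cup B|)$ bits for constant accuracy, against a lower bound of $\Omega(s|T|)$. For a set $P$ of pairs, they build pair-wise spanners with $\tilde O(|\mathcal H(P)|ns)$ bits, where $\mathcal H(P)$ is a vertex set meeting every pair. Their bound for a whole source is thus the same as for one pair.

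Together these results raise a question: how far can the cost of resistances fall when only the pairs in $P$ matter? Let $T$ be the set of endpoints of $P$ and let $b=|T\cup B|$. Known methods reach accuracy $1\pm\epsilon$ at three costs:

- $\tilde O(sb|T|)$, by solving one linear system per terminal;
- $\tilde O(sb/\epsilon)$, by the sketches of Jambulapati & Sidford (2018);
- $\tilde O(sb+b/\epsilon^2)$, by the sampling of Spielman & Srivastava (2011).

We show that the best of the three can be polynomially far from optimal, and we find the optimum.

*Table 1. Communication costs up to polylogarithmic factors, in the range $1/(b\sqrt s)\le\epsilon\le\min\{1/\sqrt s,1/10\}$. Here $\beta=\min\{sb/\epsilon,\ b/\epsilon^2\}$.*

| Pairs | Earlier upper bound | Tight bound |
|---|---|---|
| one pair | $sb$ | $sb$ |
| $p\le b$ pairs, worst case | $\min\{sbp,\beta\}$ | $sb+\min\{sbp,(s^2b^2p/\epsilon^2)^{1/3}\}$ |
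| one source, $b-1$ targets | $\beta$ | $b(s/\epsilon)^{2/3}$ |
| all $\binom b2$ pairs | $\beta$ | $b\sqrt s/\epsilon$ |

**Our Contributions.** Throughout, the graph is connected and undirected, its weights are integers in $[1,w_{\max}]$, and each edge lies at exactly one of $s\ge2$ sites. All parties know $P$ and a set $U\supseteq T\cup B$ of size $b$, where $b$ exceeds an absolute constant. For $0<\epsilon\le1/10$, the coordinator must output $(1\pm\epsilon)$-approximations for all pairs in $P$ with probability at least $2/3$. The notation $\tilde O$ hides powers of $\log(nsw_{\max}/\epsilon)$. Define
$$F(k)=sb+\min\big\{sbk,\ (s^2b^2k/\epsilon^2)^{1/3}\big\}.$$

(1) Our main result is a lower bound. Its first part holds for every set of pairs, including sets with $|\mathcal H(P)|=1$.

**Theorem 1 (Lower Bound).** *Consider randomized protocols with any number of rounds.*

*(a) Every nonempty $P$ requires $\Omega(F(|T|))$ bits.*

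*(b) For every $1\le p\le\binom b2$, some set of $p$ pairs in $U$ requires $\Omega\big(F(\min\{p,b\})+\min\{sp,\sqrt s\,b/\epsilon\}\big)$ bits.*

*Both parts hold for simple graphs with $B=U$, with $n=(s+1)b$, and with weights polynomial in $s$, $b$ and $1/\epsilon$.*

(2) We give matching algorithms.

**Theorem 2 (Upper Bound).** *For every $P$, there is a randomized protocol with cost $\tilde O\big(F(|T|)+\min\{s|P|,\sqrt s\,b/\epsilon\}\big)$.*

Hence each individual $P$ with $1\le|P|\le b$ has complexity $\tilde\Theta(F(|T|))$. What matters for such a set is its number of endpoints, whatever the size of its hitting set.

(3) The source-wise and all-pairs problems have different exponents.

**Corollary 1 (Source-Wise and All Pairs).** *The resistances from one vertex of $U$ to the rest of $U$ cost $\tilde\Theta(sb+\min\{sb^2,b(s/\epsilon)^{2/3}\})$ bits. All pairs in $U$ cost $\tilde\Theta(sb+\min\{sb^2,\sqrt s\,b/\epsilon\})$ bits.*

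For example, take two sites, $U=V$ and $\epsilon=1/n$. One pair, one source and all pairs cost $\tilde\Theta(n)$, $\tilde\Theta(n^{5/3})$ and $\tilde\Theta(n^2)$ bits, respectively.

**Related Work.** Andoni et al. (2016) introduced Laplacian sketches that answer each fixed query. Jambulapati & Sidford (2018) reduced their size to $\tilde O(n/\epsilon)$ and extended them to resistances. Ding et al. (2024) proved that an all-pairs resistance sketch needs $\Omega(n/\epsilon)$ bits for $\epsilon>1/n$. The all-pairs case with a constant number of sites was therefore known.

The term $sb$ is a variant of known connectivity bounds (Phillips et al., 2012; Woodruff & Zhang, 2017), and we include its proof for completeness. The new parts are the term $\min\{sbk,(s^2b^2k/\epsilon^2)^{1/3}\}$ and the dependence of the last term on $s$ and $p$.

Ghadiri et al. (2024) study high-accuracy distributed solvers. Chu et al. (2018), Li & Sachdeva (2023) and Dwaraknath et al. (2023) study the running time of resistance estimation. Cui et al. (2026) prove a query lower bound for a single pair that also contains $\epsilon^{-2/3}$. It does not transfer to our model, where one pair costs $\tilde O(sb)$. Borrowed techniques are credited where they are used.

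## 2. Communication Lower Bounds

This section proves Theorem 1. We first fix the model, then give a lower bound for sums of inner products, and finally encode these sums in resistances.

**Notations and Definitions.** For a graph with Laplacian $L$, the resistance between $u$ and $v$ is $R(u,v)=\chi^TL^+\chi$, where $\chi=e_u-e_v$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $q=s-1$.

Messages are self-delimiting, and the coordinator starts each exchange. A site's reply depends on its input, the public random bits, and the earlier messages on its own channel. Taking medians of $O(1)$ runs makes the failure probability of each estimate an arbitrarily small constant.

It suffices to construct hard multigraphs on $U$. To obtain a simple graph, give each site a private copy of every vertex and move its edges to these copies, merging its own parallel edges. Then tie each copy to the original vertex by an edge of weight $w$, held by that site.

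Contracting the ties recovers the multigraph, so no resistance has decreased. Conversely, a unit electrical flow in the multigraph is acyclic. It therefore extends to a flow with at most one unit on each tie, so resistances grow by at most $sb/w$. For polynomially large $w$, a $(1\pm\epsilon)$-estimate for the simple graph is a $(1\pm3\epsilon)$-estimate for the multigraph. This factor of 3 affects only constants.

**Sums of Inner Products.** The next lemma is a many-site, many-instance form of the Gap-Hamming bound (Chakrabarti & Regev, 2012; see also Woodruff & Zhang, 2012). Its use of projections follows Vidick (2012) and Sherstov (2012).

**Lemma 1.** *There are constants $\theta>0$ and $m_0$ with the following property. The coordinator holds $X_1,\dots,X_r$, and site $j\in[q]$ holds $Y_1^j,\dots,Y_r^j$. These vectors are independent and uniform in $\{\pm1\}^m$. Put*
$$Z_i=\frac1{\sqrt{qm}}\sum_{j=1}^q\langle X_i,Y_i^j\rangle .$$
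*Assume that $m\ge m_0$, or that $m=1$ and $r\ge m_0$. If the coordinator estimates each $Z_i$ within $\pm\theta$ with probability at least $1-\theta$, then the cost is $\Omega(qrm)$.*

*Proof.* Clip the estimates to $[-\theta^{-1/4},\theta^{-1/4}]$. Since $\mathbb EZ_i^4\le3$, a clipped estimate has error above $\theta$ with probability at most $4\theta$. By Cauchy–Schwarz, its mean squared error is $O(\sqrt\theta)$. Fix the random bits so that this bound holds on average over $i$.

Let $\Pi_j$ be the transcript of channel $j$. The inputs of site $j$ consistent with $\Pi_j$ form a set that depends only on $\Pi_j$. Given $X$ and all transcripts, the sites' inputs are independent and uniform on these sets. With $\Sigma_{ij}=\operatorname{Cov}(Y_i^j\mid\Pi_j)$, the mean squared error for $Z_i$ is therefore at least
$$\mathbb E\operatorname{Var}(Z_i\mid X,\Pi_1,\dots,\Pi_q)=\frac1{qm}\sum_j\mathbb E\,[X_i^T\Sigma_{ij}X_i].\tag{1}$$

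Define the *deficiency* of a distribution $\mu$ on $\{\pm1\}^m$ to be $m-H(\mu)$. Suppose that the cost is at most $\alpha qrm$. Independence gives
$$\sum_i\big(I(X_i;\Pi_j)+I(Y_i^j;\Pi_j)\big)\le2H(\Pi_j)\le4\,\mathbb E[\text{length of }\Pi_j]+2 .$$
So for uniform $i$ and $j$, the deficiencies of $X_i$ and $Y_i^j$ given $\Pi_j$ have expected sum at most $4\alpha m+2/r$.

*Case $m=1$.* Pinsker's inequality shows that $\Sigma_{ij}$ is at least one minus twice the deficiency of $Y_i^j$. For small $\alpha$ and large $m_0$, the average of (1) over $i$ is at least $1/2$.

*Case $m\ge m_0$.* Let $\mathsf P$ be an orthogonal projection of rank at least $m/3$. By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), a uniform sign vector $x$ satisfies $|\mathsf Px|^2\le m/6$ with probability at most $2^{-c_0m}$, for a constant $c_0>0$. Under a distribution of deficiency $D$, this event has probability at most $(D+1)/(c_0m)$. Hence
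$$D\le c_0m/2-1\quad\Longrightarrow\quad\mathbb E|\mathsf Px|^2\ge m/12.\tag{2}$$

For small $\alpha$ and large $m_0$, Markov's inequality shows that both conditional distributions satisfy the hypothesis of (2) with probability at least $1/2$ over $(i,j,\Pi_j)$. Fix such a choice.

Suppose that $\Sigma_{ij}$ had at least $m/2$ eigenvalues below $1/12$. In the span of their eigenvectors, take the vectors orthogonal to the conditional mean of $Y_i^j$. This subspace has dimension at least $m/3$, and its projection violates (2).

So at least $m/2$ eigenvalues are at least $1/12$. Applying (2) to $X_i$ and their eigenspace gives $\mathbb E[X_i^T\Sigma_{ij}X_i\mid\Pi_j]\ge m/144$. The average of (1) is then at least $1/288$.

Both cases contradict the $O(\sqrt\theta)$ bound when $\theta$ is small. ∎

**Signed Blocks.** A *block* has vertices $u_i^\pm$ for $i\in[d]$ and $t_l^\pm$ for $l\in[m]$. A *signed edge* $(i,l)$ of sign $\tau$ and weight $w$ consists of the two edges $u_i^+t_l^{\tau}$ and $u_i^-t_l^{-\tau}$, each of weight $w$. This is the usual 2-lift (Bilu & Linial, 2006), and the degrees do not depend on the signs.

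Let $\gamma\le1/10$ be a small constant with $1/\gamma$ an integer. Each block has its own sign matrices $X,Y^1,\dots,Y^q\in\{\pm1\}^{d\times m}$, whose rows are instances of Lemma 1. The edges are distributed as follows.

- Site $j\le q$ holds the signed edges given by $Y^j$, with weight $\gamma/q$.
- Site $s$ holds the signed edges given by $X$, with weight 1.
- Site $s$ also joins every block vertex to a vertex $o$ shared by all blocks. These weights make the weighted degree $2m$ at each $u_i^\pm$ and $d/\gamma$ at each $t_l^\pm$.
- Site $s$ joins every other vertex of $U$ to $o$ by an edge of weight $2m$.

Scaling by $q/\gamma$ makes all weights integers. The coordinator of Lemma 1 simulates site $s$ for free.

**Lemma 2.** *There are constants $\gamma,c_1>0$ such that the following holds when $\epsilon\le c_1/(d\sqrt{qm})$. Let $v$ be a vertex outside the blocks that is attached to $o$. From $X$ and any $(1\pm\epsilon)$-estimate of $R(v,u_i^+)$, one can compute $Z_i$ within $\pm\theta$, except on an event of probability at most $\theta/2$ over the inputs.*

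*Proof.* Put $\bar Y=(\gamma/q)\sum_jY^j$ and $W=X+\bar Y$. Delete the row and column of $o$ from the Laplacian, and use the basis $(e_{x^+}\pm e_{x^-})/\sqrt2$. The matrix of a block splits into an even part and an odd part. The odd part is
$$\begin{pmatrix}2mI&-W\\-W^T&(d/\gamma)I\end{pmatrix}.$$
The even part has the same form with every entry of $W$ replaced by $1+\gamma$, so it does not depend on the input.

Let $\lambda=2dm/\gamma$ and $C=WW^T/\lambda$. Then $\|C\|\le(1+\gamma)^2dm/\lambda\le\gamma$. Eliminating the $t$-coordinates gives
$$2m\,R(v,u_i^+)=\text{a known constant}+\tfrac12\Phi_i\le3,\qquad\Phi_i=\big((I-C)^{-1}\big)_{ii}.$$
The estimate therefore determines $\Phi_i$ within $\pm6\epsilon$.

Now fix $X$. The entries of $\bar Y$ are independent and centered, with variance $\nu=\gamma^2/q$. Put $\Lambda=\bar Y\bar Y^T-\nu mI$. For fixed vectors $x,y$ of the appropriate lengths,
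$$\mathbb E(x^T\bar Yy)^2=\nu|x|^2|y|^2,\qquad\mathbb E(x^T\Lambda y)^2\le3m\nu^2|x|^2|y|^2.\tag{3}$$
The second bound follows by summing over the independent columns of $\bar Y$ and using the fourth-moment bound for sums of signs.

Write $C=C_0+C_1$, where
$$C_0=\mathbb E[C\mid X]=\frac{XX^T+\nu mI}{\lambda},\qquad C_1=\frac{X\bar Y^T+\bar YX^T+\Lambda}{\lambda}.$$
Let $\Gamma=(I-C_0)^{-1}$ and $g=\Gamma e_i=e_i+f$, where $f=\Gamma C_0e_i$. Since $\|C_0\|\le\gamma$, we have $|f|\le2\gamma$ and
$$|X^Tf|^2\le\lambda f^TC_0f\le4\gamma^2\lambda(C_0)_{ii}\le8\gamma^2m.$$
In particular, $|g|\le2$ and $|X^Tg|\le2\sqrt m$. The resolvent identity gives
$$\Phi_i=\Gamma_{ii}+g^TC_1g+g^TC_1(I-C)^{-1}C_1g.\tag{4}$$

Set $\sigma=\sqrt{\nu m}/\lambda=\gamma^2/(2d\sqrt{qm})$. The middle term of (4) is
$$g^TC_1g=2\sigma Z_i+\frac{2f^T\bar YX^Tg+2e_i^T\bar YX^Tf+g^T\Lambda g}{\lambda}.$$
By (3), the fraction has root mean square $O(\gamma\sigma)$. Also by (3), each of the $d$ coordinates of $C_1g$ has second moment $O(\sigma^2)$. The last term of (4) lies in $[0,2|C_1g|^2]$, so its expectation is $O(d\sigma^2)=O(\gamma^2\sigma)$. Thus
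$$\mathbb E\,\big|\Phi_i-\Gamma_{ii}-2\sigma Z_i\big|=O(\gamma\sigma),$$
with an absolute implied constant.

For small $\gamma$, this error is at most $\theta\sigma$ with probability at least $1-\theta/2$. Take $c_1=\theta\gamma^2/12$, so that $6\epsilon\le\theta\sigma$. The number $\Gamma_{ii}$ depends only on $X$. Subtracting it and dividing by $2\sigma$ gives the required estimate. ∎

**The Boundary Term.** The next bound uses the symmetrization method of Phillips et al. (2012).

**Lemma 3.** *Estimating one resistance $R(u,v)$ within a factor $1\pm0.3$ costs $\Omega(sb)$ bits.*

*Proof.* Let $X,Y^1,\dots,Y^q\subseteq U\setminus\{u,v\}$. Site $s$ holds a unit-weight path through $U$ and joins $u$ to each vertex of $X$ with weight $10b$. Site $j$ joins $v$ to each vertex of $Y^j$ with the same weight. If some $Y^j$ meets $X$, then $R(u,v)\le1/(5b)$. Otherwise the cut around $\{u\}\cup X$ has weight at most $b$, so $R(u,v)\ge1/b$. The estimate distinguishes these cases.

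Razborov (1992) gives a mixture of a distribution $\mu_0$ on disjoint pairs $(X,Y)$ and a distribution on intersecting pairs with the same marginals. Under this mixture, two-party disjointness with some constant error $\theta_0>0$ costs $\Omega(b)$ bits.

Given a resistance protocol of cost $\mathcal C$ and error at most $\theta_0/2$, choose $j\in[q]$ at random. Alice plays site $j$ with input $Y$. Bob holds $X$, draws the other sets independently from $\mu_0(\cdot\mid X)$, and plays everyone else. They stop and answer "intersecting" if channel $j$ exceeds $2\mathcal C/(\theta_0q)$ bits.

Under $\mu_0$, the joint input is independent of $j$, so they stop with probability at most $\theta_0/2$. On intersecting inputs, stopping gives the right answer. Hence $\mathcal C/q=\Omega(b)$. ∎

*Proof. (Theorem 1)* **Part (a).** A minimal subset of $P$ covering $T$ is a forest of stars with at least $|T|/2$ leaves. Keep $k'=\min\{\lceil|T|/2\rceil,\lfloor b/10\rfloor\}=\Theta(|T|)$ leaves, together with their centers. Put
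$$d=\Big\lfloor\min\Big\{k',\ \big(c_1^2k'/(qb\epsilon^2)\big)^{1/3}\Big\}\Big\rfloor .$$
If $d<m_0$, then $F(|T|)=O(sb)$ and Lemma 3 suffices.

Otherwise use $\ell=\lfloor k'/d\rfloor$ blocks with $m=\lfloor b/(4\ell)\rfloor$. Take the vertices $u_i^+$ from the kept leaves, and keep their centers outside the blocks and distinct from $o$. This needs at most $3k'+b/2+1\le b$ vertices.

We have $d\le m\le bd/(2k')$, and hence $d^2qm\le c_1^2/\epsilon^2$. By Lemma 2, the protocol solves the problem of Lemma 1 with $r=\ell d$. Its cost is $\Omega(q\ell dm)=\Omega(sbd)=\Omega(F(|T|))$.

**Part (b).** Apply (a) to a set containing a star with $\min\{p,b-1\}$ edges. This gives $\Omega(F(\min\{p,b\}))$. It remains to find a set of at most $p$ pairs that costs $\Omega(\min\{sp,\sqrt s\,b/\epsilon\})$, since we can then pad it and take the harder of the two sets.

Let $d=\lfloor\min\{p/(4b),\ \theta\gamma/(6\epsilon\sqrt q)\}\rfloor$. By Lemma 3, we may assume $d\ge m_0$. Use $\ell=\lfloor(b-1)/(4d)\rfloor$ blocks with $m=d$. Omit the edges given by $X$, and choose the weights to $o$ so that every block vertex has degree $d$. Request the $\ell d^2\le p$ pairs $(u_i^+,t_l^+)$ that lie within blocks.

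The odd part of a block is now $d(I-N)$, where
$$N=\frac1d\begin{pmatrix}0&\bar Y\\\bar Y^T&0\end{pmatrix},\qquad\|N\|\le\gamma .$$
Let $\chi=e_{u_i}-e_{t_l}$ and $\sigma'=\sqrt\nu/d$. As before, the resistance estimate determines the following number within $\pm6\epsilon$, and $6\epsilon\le\theta\sigma'$:
$$\chi^T(I-N)^{-1}\chi=2-\frac{2\sigma'}{\sqrt q}\sum_jY^j_{il}+\chi^TN(I-N)^{-1}N\chi .$$
The last term lies in $[0,2|N\chi|^2]$ and has expectation at most $4\nu/d\le4\gamma\sigma'$.

For small $\gamma$, we thus recover each $q^{-1/2}\sum_jY^j_{il}$ within $\pm\theta$ with probability at least $1-\theta$. Multiplying by the coordinator's own sign solves $\ell d^2$ instances of Lemma 1 of length one. The cost is $\Omega(q\ell d^2)=\Omega(sbd)$, as required. ∎

**Discussions.** An approximate Schur complement determines approximate terminal resistances. Lemma 3 therefore shows that the cost $\tilde O(s|T\cup B|)$ of LocalSC is optimal for constant accuracy, up to polylogarithmic factors, even when $|T|=2$.

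Two sites can also simulate a streaming algorithm by exchanging its memory. So an $r$-pass algorithm for single-source resistances in weighted graphs needs $\Omega(\min\{n^2,n/\epsilon^{2/3}\}/r)$ bits of space.

## 3. Distributed Pair-Wise Resistances

This section proves Theorem 2. We give one algorithm for a moderate number of pairs, and then treat very few and very many pairs separately.

**Notations.** Each site first replaces its graph by its Schur complement onto $U$. By Theorem 6 of Zhu et al. (2021), these sum to the Schur complement of the whole graph onto $U$, which has the same resistances within $U$. Its smallest nonzero eigenvalue is at least $n^{-2}$. After negligible rounding and a rescaling, we have a multigraph on $U$ with polynomially bounded integer weights. Let $L$ be its Laplacian. We work on the space orthogonal to the all-ones vector.

Real numbers are sent with $\tilde O(1)$ bits of precision. This suffices because the computations below multiply only logarithmically many matrices of polynomially bounded norm. Random sketching matrices are public. We write $k=|T|$, and $K$ for a sufficiently large polylogarithmic factor.

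Fix an integer $d\ge1$. Each site sends a spectral sparsifier with $O(bd)$ edges (Batson et al., 2012). The coordinator sparsifies their union again and broadcasts the resulting Laplacian $M$. This costs $\tilde O(sbd)$, and with suitable constants
$$A=M^{-1/2}LM^{-1/2},\qquad\Delta=I-A,\qquad\|\Delta\|\le1/(8\sqrt d).$$
For an edge $e=uv$, let $a_e=\sqrt{w_e}\,M^{-1/2}(e_u-e_v)$. Then $A=\sum_ea_ea_e^T$ and $\sum_e|a_e|^2\le2b$. Let $A_j$ be the part of this sum held by site $j$.

A *sample* $\tilde A$ keeps each term independently with probability $\pi_e$ and divides it by $\pi_e$. We use the matrix Chernoff bound (Spielman & Srivastava, 2011; Tropp, 2012) in the following form. For $t\ge1$,
$$\pi_e\ge\min\{1,Kt|a_e|^2\}\ \text{ for all }e\quad\Longrightarrow\quad\|\tilde A-A\|\le\frac1{8\sqrt t}\tag{5}$$
with high probability (w.h.p.).

Let the columns of $\Psi$ be an orthonormal basis for the span of the vectors $M^{-1/2}(e_u-e_v)$ with $u,v\in T$. Each requested resistance is a known multiple of $z^TA^{-1}z\ge8/9$, for a known unit vector $z=\Psi c$. It suffices to estimate this number with additive error $O(\epsilon)$.

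**Overview.** We use the identity $A^{-1}=I+\Delta+\Delta A^{-1}\Delta$. The sites evaluate $z^T\Delta z$ exactly. The last term has size only $O(1/d)$, so short sketches can estimate it. The obstacle is that this term contains $A^{-1}$, which nobody knows.

**The Sampled Inverse.** We approximate $A^{-1}$ by a Neumann series with a fresh sample in each factor, as in Agarwal et al. (2017). Each sample favors the edges that carry energy in the current subspace, a quantity also used by Li & Schild (2018).

**Lemma 4.** *Let $V_0$ be a matrix with at most $k$ columns and $\|V_0\|\le\rho$, where $\rho$ is known. Suppose that $V_0$ is a sum of matrices, each known to one party. For every $N\ge b$, the coordinator can obtain a matrix $Q$ at cost $\tilde O(sb+N)$ with the following properties. W.h.p., $\|Q\|\le2$ and $Q$ has a description of $\tilde O(N)$ bits given $M$. For each fixed $x$ and each fixed unit vector $c$, with probability at least $0.99$,*
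$$|x^T(Q-A^{-1})V_0c|\le\rho|x|\sqrt{k/N}.$$

*Proof.* Let $J=\lceil\log_2N\rceil$. For $t=1,\dots,J$, we build $\Theta_t=I-\tilde A_t$ and set $V_t=\Theta_tV_{t-1}$.

In step $t$, take a fresh Johnson–Lindenstrauss matrix $\Xi$ with $\tilde O(1)$ columns. The coordinator collects $V_0\Xi$, applies $\Theta_1,\dots,\Theta_{t-1}$ to it, and broadcasts $V_{t-1}\Xi$. This costs $\tilde O(sb)$. W.h.p., each $h_e=|a_e^TV_{t-1}\Xi|^2$ is within a factor of two of $|V_{t-1}^Ta_e|^2$. The sites then send a sample $\tilde A_t$ with
$$\pi_e=\min\big\{1,\ K|a_e|^2+KNh_e/(k\rho^2)\big\}.$$
By (5), $\|\Theta_t\|\le1/4$ w.h.p., so inductively $\|V_t\|\le\rho$. Thus $\sum_eh_e\le2\operatorname{tr}(V_{t-1}^TAV_{t-1})\le3k\rho^2$, and each sample has $\tilde O(N)$ edges.

Set $Q=I+\sum_{t=1}^J\Theta_t\cdots\Theta_1$. The claims about its norm and description follow. Telescoping gives
$$x^T\Big(Q-\sum_{t=0}^J\Delta^t\Big)V_0c=\sum_{t=1}^Jx_t^T(A-\tilde A_t)V_{t-1}c,\qquad x_t=\sum_{i=0}^{J-t}\Delta^ix .$$
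The vectors $x_t$ are fixed, and $|x_t|\le2|x|$.

Condition on everything before the $t$-th sample, and suppose that the values $h_e$ are accurate. Then $(a_e^TV_{t-1}c)^2\le2h_e$. The $t$-th summand has mean zero and variance at most
$$\sum_{e:\pi_e<1}\frac{(a_e^Tx_t)^2(a_e^TV_{t-1}c)^2}{\pi_e}\le\frac{2k\rho^2}{KN}\,x_t^TAx_t\le\frac{9k\rho^2|x|^2}{KN}.$$
Take $K\ge10^4J^3$. By Chebyshev's inequality, this summand exceeds $\rho|x|\sqrt{k/N}/(2J)$ in absolute value with probability at most $1/(200J)$. Finally, $\|A^{-1}-\sum_{t=0}^J\Delta^t\|\le8^{-J}\le1/(2\sqrt N)$. A union bound finishes the proof. ∎

**The Residual Sketch Method.** Let $m=\lceil bd/k\rceil$. Let $S,S_1,\dots,S_s$ be independent $m\times b$ matrices with independent entries $\pm1/\sqrt m$. For fixed $x,y$, the number $\langle Sx,Sy\rangle$ has mean $\langle x,y\rangle$ and variance at most $2|x|^2|y|^2/m$ (Alon et al., 1999).

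To get the right dependence on $s$, the coordinator keeps a private sample that is $s$ times larger than $M$. Collecting this sample costs about as much as broadcasting $M$.

---

**Algorithm 1** *ResidualSketch*

**Input:** The local graphs, the pairs $P$, and an integer $d\ge1$.
**Output:** An estimate of $z^TA^{-1}z$ for each requested $z$.

1. Construct and broadcast $M$. Site $j$ sends $z^TA_jz$ for each requested $z$.
2. Site $j$ sends a sample $\hat A_j$ of $A_j$ with $\pi_e=\min\{1,Ksd|a_e|^2\}$. Put $\Delta_0=I-\sum_j\hat A_j$, $\Delta_j=\hat A_j-A_j$ and $\Delta_*=\sum_{j=1}^s\Delta_j$.
3. Apply Lemma 4 to $\Delta_0\Psi$ with $\rho=d^{-1/2}$ and $N=sbd$, obtaining $Q$.
4. Apply Lemma 4 to $\Delta_*\Psi$ with $\rho=(sd)^{-1/2}$ and $N=bd$, obtaining $Q'$. Broadcast the description of $Q'$.
5. Site $j$ sends $S_j\Delta_j\Psi$, $S\Delta_j\Psi$ and $SQ'\Delta_j\Psi$.
6. Write $r_0=\Delta_0z$, $r_j=\Delta_jz$, $r_*=\Delta_*z$ and $y=Qr_0$. The coordinator returns
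$$1+z^T\Delta z+r_0^Ty+2\sum_{j=1}^s\langle S_jy,S_jr_j\rangle+\langle Sr_*,SQ'r_*\rangle .$$

---

**Lemma 5.** *Algorithm 1 costs $\tilde O(sbd+s|P|)$ bits w.h.p. Each of its estimates has error $O(\eta)$ with probability at least $0.9$, where $\eta=\sqrt{k/(sbd^3)}$.*

*Proof.* The cost follows from Lemma 4 and $mk\le2bd$. The coordinator knows $\Delta_0$, and it obtains the sketches in Step 6 by linearity, because $z=\Psi c$.

Since $\Delta=\Delta_0+\Delta_*$, the exact value is
$$z^TA^{-1}z=1+z^T\Delta z+(r_0+2r_*)^TA^{-1}r_0+r_*^TA^{-1}r_*.\tag{6}$$
By (5), w.h.p. $\|\Delta_*\|\le1/(8\sqrt{sd})$ and $\|\Delta_0\|\le1/(4\sqrt d)$. The edges are sampled independently, so
$$\mathbb E\sum_{j=1}^s|r_j|^2\le\sum_{e:\pi_e<1}\frac{|a_e|^2(a_e^Tz)^2}{\pi_e}\le\frac{z^TAz}{Ksd}.$$
Hence $\sum_{j=1}^s|r_j|^2\le1/(sd)$ with probability at least $0.99$.

Condition on these outcomes of Step 2. Four errors remain.

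- Replacing the first $A^{-1}$ on the right of (6) by $Q$ changes the value by at most $d^{-1}\sqrt{k/(sbd)}=\eta$.
- Replacing the second by $Q'$ changes it by at most $(sd)^{-1}\sqrt{k/(bd)}\le\eta$.
- The matrices $S_j$ are independent, so $\sum_j\langle S_jy,S_jr_j\rangle$ estimates $r_*^Ty$ with variance at most $(2/m)|y|^2\sum_j|r_j|^2\le2\eta^2$.
- The last sketch estimates $r_*^TQ'r_*$ with variance at most $2/(ms^2d^2)\le2\eta^2$.

By Lemma 4 and Chebyshev's inequality, each error is $O(\eta)$ with probability at least $0.99$. ∎

**The Case of Many Pairs.** We adapt the expander-based sketch of Andoni et al. (2016) and Jambulapati & Sidford (2018). The added step separately collects the vertex pairs that carry a large total weight across the sites.

**Lemma 6.** *The resistances of all pairs in $U$ can be approximated at cost $\tilde O(sb+\sqrt s\,b/\epsilon)$.*

*Proof.* We first build a summary that estimates $x^TLx$ within $1\pm\epsilon$ with probability at least $0.9$, for each fixed $x$.

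We use expander decomposition together with Cheeger's inequality (see Spielman & Teng, 2011). Every graph $H$ with polynomially bounded weight ratios has a vertex partition that cuts at most a quarter of its weight and satisfies, for all $x$,
$$\sum_{\text{parts }C}\ \min_{\alpha}\sum_{v\in C}\deg_H(v)(x_v-\alpha)^2\le\tilde O(1)\cdot x^TL_Hx .$$

We process the edges in levels. At each level, the sites send $(1\pm1/3)$-sparsifiers of their remaining edges, together with their weighted degrees. The coordinator partitions the union of the sparsifiers as above. It broadcasts the partition and the total remaining degrees $D_v$.

The edges inside parts form the set $\mathcal E$ handled at this level. Sparsifiers preserve cuts, so at most half of the remaining weight passes to the next level. There are thus $\tilde O(1)$ levels.

Subtract from $x$ its $D$-weighted mean on each part, and call the result $y$. Sparsifiers also preserve degrees, so $\sum_vD_vy_v^2\le\tilde O(1)\cdot x^TLx$. The contribution of $\mathcal E$ to $x^TLx$ is
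$$\sum_v\deg_{\mathcal E}(v)y_v^2-2\sum_{e=uv\in\mathcal E}w_ey_uy_v .$$
The sites send their degrees in $\mathcal E$ exactly, so only the second sum needs an estimate.

Put $\omega_e=w_e/\sqrt{D_uD_v}$ and $\zeta=\epsilon\sqrt s/K$. By the AM–GM inequality, $\sum_e\omega_e\le b/2$. We sample twice.

First, sample each edge of $\mathcal E$ with probability $\min\{1,K\omega_e/\zeta\}$. Broadcast the vertex pairs found, and collect their exact weights from all sites. This costs $\tilde O(s+sb/\zeta)$. W.h.p. it finds every pair whose parallel edges have total $\omega$-value above $\zeta$.

Second, sample each edge on the other pairs with probability $\min\{1,s\omega_e/\zeta\}$, within the same cost. The resulting unbiased estimate has variance at most
$$\frac\zeta s\sum_{\text{other }e=uv}\omega_e(D_uy_u^2)(D_vy_v^2)\le\frac{\zeta^2}s\Big(\sum_vD_vy_v^2\Big)^2\le\frac{\tilde O(1)}{K^2}\,\epsilon^2(x^TLx)^2 .$$
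For large $K$, Chebyshev's inequality and a union bound over the levels give the summary.

Independently, use (5) with $d=1$ and $t=1/\epsilon$ to collect a $(1\pm\sqrt\epsilon)$-sparsifier $M'$ of $L$. This costs $\tilde O(sb+b/\epsilon)$. For $\chi=e_u-e_v$ and $x=(M')^+\chi$,
$$R(u,v)-(2\chi^Tx-x^TLx)=(x-L^+\chi)^TL(x-L^+\chi)=O(\epsilon)R(u,v).$$
Since $x^TLx=O(R(u,v))$, the summary estimates $R(u,v)$ within $1\pm O(\epsilon)$. Rescale $\epsilon$ and take medians of $O(\log b)$ runs to cover all pairs. ∎

*Proof. (Theorem 2)* We have three protocols.

1. With $d=1$, compute $\Delta^t\Psi$ for $t\le O(\log(1/\epsilon))$ by repeatedly broadcasting the current matrix and collecting its products with the $A_j$. This is standard iterative refinement, and it costs $\tilde O(sbk)$.
2. Run Algorithm 1 with $d=\lceil c_2(k/(sb\epsilon^2))^{1/3}\rceil$ for a large constant $c_2$, and take medians of $O(\log b)$ runs. By Lemma 5, this costs $\tilde O(sb+(s^2b^2k/\epsilon^2)^{1/3}+s|P|)$.
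3. Use Lemma 6, at cost $\tilde O(sb+\sqrt s\,b/\epsilon)$.

Choose the third protocol when $s|P|\ge\sqrt s\,b/\epsilon$, and the cheaper of the first two otherwise. Stopping any run that exceeds its budget makes the cost a worst-case bound. ∎

Corollary 1 follows by taking $|T|=b$ with $|P|=b-1$ or $|P|=\binom b2$. For the second case, note that $(s/\epsilon)^{2/3}\le\max\{s,\sqrt s/\epsilon\}$.

## 4. Conclusion and Future Work

We determined, up to polylogarithmic factors, the randomized cost of pair-wise effective resistances in the message passing model without duplication. The answer is tight for each individual set of at most $b$ pairs, and in the worst case for larger sets.

Three questions remain. For larger sets, we do not know which structural parameter of $P$ governs the cost. Our algorithms use polylogarithmically many rounds, and we have not determined how few suffice. Finally, our algorithms rely on each edge being held once, so the cost with duplicated edges may be higher.

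## References

Agarwal, N., Bullins, B., and Hazan, E. Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research*, 18, 2017.

Alon, N., Matias, Y., and Szegedy, M. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1), 1999.

Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P., and Zhang, Q. On sketching quadratic forms. In *Proceedings of ITCS*, 2016.

Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

Bilu, Y. and Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26(5), 2006.

Chakrabarti, A. and Regev, O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41(5), 2012.

Chu, T., Gao, Y., Peng, R., Sachdeva, S., Sawlani, S., and Wang, J. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In *Proceedings of FOCS*, 2018.

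Cui, G., Wei, Z., and Yang, M. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. *arXiv:2609.12076*, 2026.

Ding, M., Garces, A., Li, J., Lin, H., Nelson, J., Shah, V., and Woodruff, D. P. Space complexity of minimum cut problems in single-pass streams. *arXiv:2412.01143*, 2024.

Dwaraknath, R. V., Karmarkar, I., and Sidford, A. Towards optimal effective resistance estimation. *arXiv:2306.14820*, 2023.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. P., and Ye, G. Improving the bit complexity of communication for distributed convex optimization. In *Proceedings of STOC*, 2024.

Jambulapati, A. and Sidford, A. Efficient $\tilde O(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. In *Proceedings of SODA*, 2018.

Li, H. and Schild, A. Spectral subspace sparsification. In *Proceedings of FOCS*, 2018.

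Li, L. and Sachdeva, S. A new approach to estimating effective resistances and counting spanning trees in expander graphs. In *Proceedings of SODA*, 2023.

Phillips, J. M., Verbin, E., and Zhang, Q. Lower bounds for number-in-hand multiparty communication complexity, made easy. In *Proceedings of SODA*, 2012.

Razborov, A. A. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2), 1992.

Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

Sherstov, A. A. The communication complexity of gap Hamming distance. *Theory of Computing*, 8, 2012.

Spielman, D. and Srivastava, N. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6), 2011.

Spielman, D. and Teng, S.-H. Spectral sparsification of graphs. *SIAM Journal on Computing*, 40(4), 2011.

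Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

Vidick, T. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago Journal of Theoretical Computer Science*, 2012.

Woodruff, D. P. and Zhang, Q. Tight bounds for distributed functional monitoring. In *Proceedings of STOC*, 2012.

Woodruff, D. P. and Zhang, Q. When distributed computation is communication expensive. *Distributed Computing*, 30(5), 2017.

Zhu, C. J., Liu, Q., and Bi, J. Spectral vertex sparsifiers and pair-wise spanners over distributed graphs. In *Proceedings of ICML*, 2021.
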